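# The Error Exponent of Deterministic Anonymous Optimization Over Dependent Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast $n$ agents can minimize the average of their Lipschitz convex objectives over the random networks of Aghajan and Touri. The weight matrices are row-stochastic, column-stochastic in conditional expectation, and conditionally $B$-connected with threshold $\gamma$. We consider all deterministic solvers that use neither labels nor out-degrees, with unlimited memory and message size. For large $n$ and small $\epsilon$ and $\gamma$, every such solver needs
$$\Omega\left(\frac B\gamma\min\left\{\Big(\frac n\epsilon\Big)^{4/3},\ \frac{n^2}{\log^2(2+n\epsilon)}\right\}\log\frac1\delta\right)$$
rounds to reach accuracy $\epsilon$ with failure probability $\delta\le1/8$. We give a solver that attains this bound when $\delta\le n^{-n}$, which determines the optimal error exponent up to an absolute constant. We also show that, for scalar quadratic objectives and fixed $B$ and $\gamma\le 1/5$, the averaging-based solver has the optimal worst-case mean-square rate $n^2/T$ among linear solvers with common preset coefficients.

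## 1 Introduction

In sensor, robotic and wireless networks, an agent often cannot tell who received its last broadcast. It can normalize the weights of the messages that it hears, so the weight matrix is row-stochastic, but nobody controls the column sums.

There are three familiar remedies. Push-sum methods assume that agents know their out-degrees [2]. Other methods assume distinct labels, and these now give exponentially fast averaging over time-varying broadcast networks [3]. The third is to let the columns balance on average. Aghajan and Touri [1] showed that the averaging-based solver of [4] converges almost surely over dependent random networks that are column-stochastic in conditional expectation. Their theorem needs neither labels nor out-degrees. It gives no rate for the optimization error, and they name accelerated algorithms as a direction for further work.

Some costs of balancing on average are known for particular dynamics. Frasca and Hendrickx [5] bound the deviation of randomized averaging. Morral, Bianchi and Fort [6] identify an additional covariance term in a central limit theorem for adaptation-diffusion algorithms. On deterministic networks, Olshevsky and Tsitsiklis [7] prove an $\Omega(n^2)$ bound for smooth averaging rules with one scalar state.

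For unrestricted anonymous algorithms, two extremes are understood. Without any balance, averages cannot be computed by broadcasts, as shown by Hendrickx and Tsitsiklis [8] following Boldi and Vigna. In undirected dynamic networks, Di Luna and Viglietta [9] compute them exactly in $O(n)$ rounds, which is optimal. They also obtain linear time for counting in directed networks with leaders and known out-degrees [10]. The model of [1] lies between these extremes. We know of no earlier superlinear lower bound for unrestricted anonymous solvers in it.

In this paper, we prove such a bound and show that its error exponent is sharp. For fixed $B$ and small fixed $\gamma$, a small constant accuracy requires $\Omega(n^{4/3})$ rounds, and an exact solution requires $\Omega(n^2)$. The power $4/3$ comes from the spacing of fractions with small denominators.

Section 2 states the problem and the results. Section 3 proves the lower bound, and Section 4 constructs a solver with the same exponent. Section 5 treats linear solvers, and Section 6 concludes.

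**Notation and Basic Terminology:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, $\bar x=\mathbf 1^Tx/n$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The letters $c,C$, with or without subscripts or primes, denote positive absolute constants. An edge $(j,i)$ carries information from $j$ to its *head* $i$. A graph is *rooted* if some vertex has a directed path to every other vertex. *Window $k$* consists of the rounds $kB+1,\dots,(k+1)B$.

## 2 Problem Formulation and Main Results

### 2.1 General Framework

Agent $i\in[n]$ holds $f_i:\mathbb R^m\to\mathbb R$. The agents seek to minimize $F=\frac1n\sum_if_i$, whose minimum is $F^*$. They communicate through nonnegative matrices $W(t)=[w_{ij}(t)]$, $t\ge1$, adapted to a filtration $\{\mathcal F(t)\}$. We fix an integer $B\ge1$ and $\gamma\in(0,1)$, and use the assumptions of [1] with normalized objectives.

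**Assumption 1 (Objectives).** Each $f_i$ is convex and $1$-Lipschitz, and $F$ has a minimizer in the closed unit ball.

**Assumption 2 (Stochasticity).** Almost surely, $W(t)$ is row-stochastic and $\mathbb E[W(t)\mid\mathcal F(t-1)]$ is column-stochastic.

**Assumption 3 (Conditional $B$-Connectivity).** Let $\mathcal G_k$ contain the edge $(j,i)$ when $\mathbb E[w_{ij}(\tau)\mid\mathcal F(kB)]>\gamma$ for some $\tau$ in window $k$. Almost surely, every $\mathcal G_k$ is rooted and $w_{ii}(t)>\gamma$ for all $i,t$.

An *anonymous solver* is a deterministic rule, common to all agents, of the following form.

- The initial state $\psi_i(0)$ is a function of $f_i$.
- The state $\psi_i(t)$ is a function of $t$, $\psi_i(t-1)$, and the multiset of pairs $(w_{ij}(t),\psi_j(t-1))$ with $w_{ij}(t)>0$.
- The estimate $x_i(t)$ is a function of $\psi_i(t)$.

States may be arbitrarily large, and the rule may depend on $n,B,\gamma$, the accuracy $\epsilon$ and the horizon $T$. One example is the averaging-based solver
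$$x_i(t+1)=\sum_jw_{ij}(t+1)x_j(t)-\alpha(t)g_i(t),\qquad g_i(t)\in\partial f_i(x_i(t)),\tag{1}$$
with a common starting point and a common rule for choosing subgradients. We exclude private randomness because it would let agents draw distinct labels.

Let $P_*(T)$ be the infimum over anonymous solvers of
$$\sup\ \Pr\Big(\max_iF(x_i(T))-F^*>\epsilon\Big),$$
where the supremum is over all instances satisfying Assumptions 1–3.

### 2.2 Our Contribution

Define
$$\eta=\Big(\frac\epsilon n\Big)^{2/3}+\frac{\log(2+n\epsilon)}n .$$

**Theorem 1.** *There are absolute constants $C,n_0$ such that for $n\ge n_0$, $0\le\epsilon\le1/90$, $\gamma\le1/150$, and all $B,T$,*
$$P_*(T)\ge\tfrac14\exp\big(-C\gamma\eta^2T/B\big).$$
*The bound already holds for independent matrices with symmetric means, in which every agent hears at most one other agent per round.*

**Theorem 2.** *There is an absolute constant $c$ such that for $n\ge2$, $0\le\epsilon\le1$, and all $\gamma,B,T$,*
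$$P_*(T)\le(5n)^n\exp\big(-c\gamma\eta^2T/B\big).$$

The solver in Theorem 2 transmits the objectives and uses exhaustive search. Its purpose is to show that the exponent in Theorem 1 is correct, even when dependent networks are allowed. We discuss three related points before the proofs.

**1. Round complexity.** In the range of Theorem 1, failure probability $\delta\le1/8$ requires $\Omega(\frac B\gamma\eta^{-2}\log\frac1\delta)$ rounds, while $O(\frac B\gamma\eta^{-2}(n\log n+\log\frac1\delta))$ rounds suffice. These bounds match when $\delta\le n^{-n}$. For constant $\delta$, they differ by a factor of order $n\log n$.

**2. The cost of balancing on average.** The superlinear powers of $n$ disappear when the columns balance exactly. The following adapts the exact flow equations of [9, 10] to our model.

**Proposition 1.** *If Assumptions 1–3 hold and every $W(t)$ is doubly stochastic almost surely, an anonymous solver finds an exact minimizer in $O(\frac B\gamma(n\log n+\log\frac1\delta))$ rounds with probability at least $1-\delta$.*

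**3. No linear acceleration.** Let $f_i(z)=\frac12(z-b_i)^2$ with $b\in[-1,1]^n$. Call a solver *linear* if
$$\psi_i(0)=b_iu_0,\qquad\psi_i(t)=A_t\psi_i(t-1)+A_t'\sum_jw_{ij}(t)\psi_j(t-1),\qquad x_i(t)=u_t^T\psi_i(t),$$
for common deterministic matrices and vectors of any finite dimension. This covers (1), gradient tracking and their momentum variants, started from $x(0)=0$ with preset parameters. Let $R(T)$ be the supremum of $\frac1n\mathbb E\|x(T)-\bar b\mathbf 1\|^2$ over $b$ and over networks satisfying Assumptions 2–3.

**Theorem 3.** *Let $n\ge2$, $\gamma\le1/5$ and $T\ge1$. Every linear solver satisfies*
$$R(T)\ge\min\Big\{\frac1{32},\frac{Bn^2}{320\gamma T}\Big\}.$$
*The solver (1), with $x(0)=0$ and $\alpha(t)=1/(t+1/\gamma)$, satisfies $R(T)\le CB^2n^2/(\gamma^3T)$.*

## 3 Two Networks That Look Alike

We arrange the agents in a path of classes whose members always receive identical messages. The agents then observe the class sizes only through the frequencies with which classes listen to each other. Hiding multiplicities in this way is the fibration argument of [8, 11]. Here, balance in expectation reveals the ratio of adjacent class sizes at a statistical rate. We therefore need two lists of sizes whose adjacent ratios nearly agree, but whose end classes differ substantially.

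The first lemma supplies the sizes. Kruyswijk and Meijer [12] proved that the smallest denominators in the $N$ equal subintervals of $(0,1]$ sum to order $N^{3/2}$. We need a version for an initial segment.

**Lemma 1.** *For integers $N\ge4$ and $J\ge1$, there are integers $a_j\ge0$ and $d_j\ge1$, $j\in[J]$, with*
$$\Big|\frac{a_j}{d_j}-\frac jN\Big|\le\frac1N,\qquad\sum_{j=1}^Jd_j\le9J\sqrt N+N(1+\log J).$$

*Proof:* See the Appendix. ∎

**Lemma 2.** *There are absolute constants $c_0,n_0$ with the following property. Let $n\ge n_0$, $0\le\epsilon\le1/90$ and $N=\lfloor c_0/\eta\rfloor$. Then $N\ge6$, and there are positive integers $p_1,\dots,p_L$ and $q_1,\dots,q_L$ such that:*

*(a) $\sum_\ell p_\ell=\sum_\ell q_\ell=n$, and $p_\ell=q_\ell=1$ for some $\ell$;*

*(b) all ratios $p_{\ell+1}/p_\ell$ and $q_{\ell+1}/q_\ell$ lie in $[1/3,3]$;*

*(c) the numbers $r_\ell=q_\ell/p_\ell$ satisfy $|r_\ell/r_{\ell+1}-1|\le3/N$;*

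*(d) $(p_1,q_1)=(q_L,p_L)$ and $q_L-p_L>\epsilon n$.*

*Proof:* For any fixed $c_0$, we have $N\ge6$ for large $n$, since $\eta\to0$ uniformly in $\epsilon$. Put $M=n/45$ and $J=\lfloor45\epsilon N\rfloor+2$. Then $J+1\le N$ and $(J-1)/N>45\epsilon$.

Take $a_j,d_j$ from Lemma 1, and set $a_0=0$, $d_0=1$. The choice of $N$ gives $\epsilon N^{3/2}\le c_0^{3/2}n$ and $N\log(2+n\epsilon)\le c_0n$. For sufficiently small $c_0$, it follows that $N\le n$ and
$$\sum_{j=0}^Jd_j\le C\big(\epsilon N^{3/2}+N\log(2+n\epsilon)\big)\le M.$$

Consider the pairs $z_j=(d_j,d_j+a_j)$ for $0\le j\le J$, followed by $z_{J+1}=\lceil M/d_J\rceil z_J$. Their first coordinates sum to at most $3M$. Their slopes, meaning second coordinate divided by first, lie in $[1,2]$. Consecutive slopes differ by at most $3/N$.

Take two consecutive pairs $z,z'$, named so that their first coordinates satisfy $d\le d'$. Between them, starting next to $z$, insert $2z,4z,\dots$ for as long as the first coordinate is at most $d'$. The inserted first coordinates sum to at most $2d'$. After all insertions, the first coordinates sum to at most $15M$ and the second coordinates to at most $30M$. Adjacent first coordinates differ by a factor of at most $2$, and adjacent second coordinates by a factor of at most $2(1+3/N)\le3$.

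Precede this list by its reversal with the two coordinates exchanged. Both coordinates now have the same sum, which is at most $45M=n$. Insert copies of $(1,1)$ in the middle until the sum is $n$. The resulting pairs $(p_\ell,q_\ell)$ satisfy (a)–(c). Finally,
$$q_L-p_L=p_La_J/d_J\ge M(J-1)/N>\epsilon n.\qquad∎$$

*Proof of Theorem 1:* It suffices to take $m=1$. We build two instances with classes $1,\dots,L$. The size $n_\ell$ of class $\ell$ is $p_\ell$ in instance $\mathsf P$ and $q_\ell$ in instance $\mathsf Q$.

Agents in class $1$ hold $|z+1|$, agents in class $L$ hold $|z-1|$, and all others hold $0$. By Lemma 2(d), the minimizer in $\mathsf P$ is $-1$, and every $z\ge0$ has error greater than $\epsilon$. In $\mathsf Q$ the minimizer is $1$, and every $z\le0$ has error greater than $\epsilon$.

Set
$$\rho=150\gamma,\qquad\mu=\frac3N,\qquad\theta_\ell=\frac{r_\ell/r_{\ell+1}-1}\mu\in[-1,1],\qquad\beta_\ell=\frac{\min\{p_\ell,p_{\ell+1}\}}3.$$
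Rounds are independent. A round divisible by $B$ is *active* with probability $\rho$. In every round that is not active, $W(t)=I$.

In an active round, draw one sign $\xi\in\{-1,1\}$, with mean $0$ in $\mathsf P$ and mean $\mu$ in $\mathsf Q$. Given $\xi$, each class independently turns to at most one adjacent class:

- class $\ell$ turns to $\ell+1$ with probability $\beta_\ell/p_\ell\le1/3$;
- class $\ell+1$ turns to $\ell$ with probability $(1+\xi\theta_\ell)\beta_\ell/p_{\ell+1}\le2/3$.

For each class $\ell$, divide $[0,1)$ into $n_\ell$ equal intervals $I_i$, one per member. When the class turns to $\ell'$, each member $i$ draws a uniform point of $I_i$ and hears the member $j$ of $\ell'$ whose interval contains it. We set $w_{ii}=w_{ij}=1/2$. If the class does not turn, $w_{ii}=1$.

We first check the assumptions. Let $\pi_{\ell,\ell'}$ be the probability that $\ell$ turns to an adjacent class $\ell'$ in an active round. Then
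$$n_\ell\pi_{\ell,\ell+1}=n_{\ell+1}\pi_{\ell+1,\ell},\tag{2}$$
because both sides equal $\beta_\ell$ in $\mathsf P$ and $r_\ell\beta_\ell$ in $\mathsf Q$. Also $\pi_{\ell,\ell'}\ge1/18$, by Lemma 2(b) and $\mu\le1/2$. For $i$ in class $\ell$, $j$ in class $\ell'$, and $t$ divisible by $B$,
$$\mathbb Ew_{ij}(t)=\tfrac\rho2\,\pi_{\ell,\ell'}\,n_\ell\,|I_i\cap I_j|.$$
By (2), $\mathbb EW(t)$ is symmetric, which gives Assumption 2.

The interval $I_i$ meets at most four intervals of an adjacent class. Hence each adjacent class contains an agent $j$ with $\mathbb Ew_{ij}(t)\ge\rho/144>\gamma$. Every agent can therefore be reached in $\mathcal G_k$ from a singleton class, and Assumption 3 holds.

Now fix an anonymous solver. By induction on $t$, all members of a class have the same state. This state is a function of the turning decisions, and the function is the same in both instances. Given the active rounds and their signs, the decisions also have the same law in both instances.

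The relative entropy of a sign with mean $\mu$ with respect to a fair sign is at most $\mu^2$. Thus the laws of the decisions up to time $T$ satisfy
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\rho\mu^2T/B\le C\gamma\eta^2T/B.$$
The Bretagnolle–Huber inequality [13, Chapter 2] states that $\mathsf P(A)+\mathsf Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathsf Q\|\mathsf P)}$ for every event $A$. Apply it to the event that class $1$ has a nonnegative estimate at time $T$. The solver fails on $A$ in $\mathsf P$ and on $A^c$ in $\mathsf Q$, which proves the theorem. ∎

## 4 A Solver With the Optimal Exponent

The solver compares possible lists of class sizes. We first prove a converse to Lemma 2: two lists that are far apart must disagree measurably along the edges of any rooted graph. Throughout this section, $n\ge2$ and $0\le\epsilon\le1$. Since $\log^2x\le x$ for $x\ge1$, we have
$$n\eta^2\le4\epsilon+4/n\le6.\tag{3}$$

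**Lemma 3.** *Partition $[n]$ into classes $v$ of sizes $p(v)$. Let $q(v)$ be positive integers with sum $n$ such that $\sum_v|p(v)-q(v)|>\epsilon n/2$. For $i\in v$, put $y_i=q(v)/(p(v)+q(v))$. Then every rooted graph on $[n]$ has edges $(j_\ell,i_\ell)$, with heads in distinct classes $v_\ell$, such that*
$$\sum_\ell p(v_\ell)(y_{i_\ell}-y_{j_\ell})^2\ge c_1n\eta^2.$$

*Proof:* Put $s=p+q$, $\chi=2y-1=(q-p)/s$, and $\lambda=\max\{\epsilon/8,1/(2n)\}\le1/4$. The positive and negative parts of $q-p$ have the same sum, which is at least $\max\{\epsilon n/4,1\}$. Since $\sum_vs(v)=2n$, we have $\max\chi\ge\lambda$ and $\min\chi\le-\lambda$.

Replace $\chi$ by $-\chi$ if necessary, so that $\chi\le0$ at the root. With either sign, $s\chi$ is an integer, and $p\ge s/4$ wherever $|\chi|\le1/2$. Together with $p\ge1$, these facts give $p|\chi|\ge1/4$ wherever $\chi\ne0$.

Follow a path from the root to an agent with $\chi\ge\lambda$, stopping at the first such agent. Keep the edges at whose heads $\chi$ is positive and exceeds all earlier values. The values at these heads satisfy
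$$0=\chi_0<\chi_1<\dots<\chi_k,\qquad\chi_{k-1}<\lambda\le\chi_k,$$
so the heads lie in distinct classes. Write $p_\ell,s_\ell$ for the values of $p,s$ on these classes, and put $g_\ell=\chi_\ell-\chi_{\ell-1}$. The sum in the lemma is at least $\frac14\sum_\ell p_\ell g_\ell^2$.

If $\chi_k\ge2\lambda$, then $p_kg_k^2\ge p_k\chi_k^2/4\ge\lambda/8$. This suffices, because (3) gives $n\eta^2\le40\lambda$.

Suppose now that $\chi_k<2\lambda$. Then $p_\ell\ge s_\ell/4$, so it suffices to bound $H=\sum_\ell s_\ell g_\ell^2$ from below. We do this in two ways.

For each integer $d$, at most $2\lambda d$ indices have $s_\ell=d$, since their $\chi_\ell$ are distinct multiples of $1/d$ in $(0,2\lambda)$. Splitting at $d_*=(n/\lambda)^{1/3}$ and using $\sum s_\ell\le2n$, we get
$$\sum_\ell\frac1{s_\ell}\le2\lambda d_*+\frac{2n}{d_*^2}=4\lambda^{2/3}n^{1/3}.$$
By Cauchy–Schwarz, $\lambda^2\le H\sum_\ell1/s_\ell$. Hence $H\ge n(\epsilon/n)^{4/3}/64$.

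Next, put $w=\sqrt{2nH}$. Cauchy–Schwarz and $s_\ell\chi_\ell\ge1$ give $w\ge\sum s_\ell g_\ell\ge\sum g_\ell/\chi_\ell$. Let $\ell_0$ be the last index with $g_\ell\ge\chi_\ell/2$. It exists because $g_1=\chi_1$, and it satisfies $\chi_{\ell_0}\le4H$. For $\ell>\ell_0$ we have $\log(\chi_\ell/\chi_{\ell-1})\le2g_\ell/\chi_\ell$. Therefore
$$w\ge1+\frac12\log\frac\lambda{4H}=1+\frac12\log\frac{n\lambda}2-\log w.$$
Using $\log w\le w-1$ and $2+n\epsilon\le12n\lambda$, we obtain
$$w\ge\tfrac14\log(e^4n\lambda/2)\ge\tfrac14\log(2+n\epsilon).$$
Thus $H\ge\log^2(2+n\epsilon)/(32n)$. The two bounds on $H$ prove the lemma. ∎

We now describe the solver. It combines the history trees of [9] with pairwise tests in the manner of Le Cam and Birgé [14].

Let $K=\lfloor T/(2B)\rfloor$ and $T_1=KB$. During the first $T_1$ rounds, each agent broadcasts its *view*. Initially $v_i(0)=f_i$. The view $v=v_i(t)$ consists of its parent $v^-=v_i(t-1)$ and the probability vector
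$$Q(v,u)=\sum_{j:\,v_j(t-1)=u}w_{ij}(t).$$
Let $\mathcal V_t$ be the set of distinct views at time $t$. Agents with the same view form a class. Classes can only split, so at most $n-1$ rounds contain a split.

During the next $T_1$ rounds, agents forward all the members of $\mathcal V_{T_1}$ that they know. An agent that learns $\mathcal V_{T_1}$ can reconstruct every earlier $\mathcal V_t$ by taking parents.

A *census* assigns a positive integer to every view up to time $T_1$. Its values on $\mathcal V_0$ sum to $n$, and the value at a parent is the sum of the values at its children. The actual class sizes form the *true census*. Two censuses $p,q$ are *far* if $\sum_{v\in\mathcal V_0}|p(v)-q(v)|>\epsilon n/2$. By the triangle inequality, the same inequality then holds on every $\mathcal V_t$.

For two censuses $p,q$, put $h=q/(p+q)$ and define
$$S(p,q)=\sum_{t=1}^{T_1}\sum_{v\in\mathcal V_t}p(v)\sum_uQ(v,u)\big(h(u)^2-h(v^-)^2\big),$$
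$$D(p,q)=\sum_{t=1}^{T_1}\sum_{v\in\mathcal V_t}p(v)\sum_uQ(v,u)\big(h(u)-h(v^-)\big)^2.$$
Say that $p$ *beats* $q$ if $S(p,q)<S(q,p)$.

Using the views it has collected, each agent selects a census $\hat p$ that beats every census far from it. It outputs a minimizer over the unit ball of $\hat F=\frac1n\sum_{f\in\mathcal V_0}\hat p(f)f$. Ties are resolved by a fixed rule, and the output is $0$ if no census qualifies.

**Lemma 4.** *Any two censuses satisfy $S(p,q)+S(q,p)\ge\frac12D(p,q)-n$.*

*Proof:* Put $s=p+q$. The expression $p(v)y^2+q(v)(1-y)^2$ equals $s(v)(y-h(v))^2$ plus a term independent of $y$. Hence round $t$ contributes
$$\sum_{v\in\mathcal V_t}s(v)\sum_uQ(v,u)\Big[(h(u)-h(v))^2-(h(v^-)-h(v))^2\Big]\tag{4}$$
to $S(p,q)+S(q,p)$. The bracket is at least $\frac12(h(u)-h(v^-))^2-2(h(v)-h(v^-))^2$.

The value of $h$ at a parent is the $s$-weighted mean of its values at the children. Consequently,
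$$\sum_{t=1}^{T_1}\sum_{v\in\mathcal V_t}s(v)(h(v)-h(v^-))^2=\sum_{\mathcal V_{T_1}}s\,(h-\tfrac12)^2-\sum_{\mathcal V_0}s\,(h-\tfrac12)^2\le\frac n2.$$
Since $s\ge p$, the lemma follows. ∎

We will also use an elementary tail bound. Suppose that, for $K$ consecutive indices $k$, the variable $Z_k\in[0,1]$ is $\mathcal F((k+1)B)$-measurable and $\mathbb E[Z_k\mid\mathcal F(kB)]\ge\nu$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-\sum Z_k}\le e^{-\nu K/2}$. Thus
$$\Pr\Big(\sum_kZ_k\le n+\nu K/4\Big)\le e^{n-\nu K/4}.\tag{5}$$

**Lemma 5.** *The true census $p$ beats every census far from it, except with probability at most*
$$n^n\big(e^{n-\gamma K/4}+2e^{-c_1\gamma\eta^2K/1024}\big).$$

*Proof:* The set of censuses depends on the whole execution, so we first cover it by $n^n$ adapted processes. For the analysis only, call the smallest index in a class its *representative*. Exactly one child of each class has the same representative as its parent.

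Given $\sigma\in[n]^n$, define $q^\sigma$ forward in time. The first class represented by $i$ receives the value $\sigma_i$. A child that keeps its parent's representative receives the parent's value minus the values of its siblings. Every census equals $q^\sigma$ for some $\sigma$.

Fix $\sigma$. Call it *alive at time $t$* if the values of $q^\sigma$ are positive up to time $t$, and its values on $\mathcal V_0$ sum to $n$ and are far from $p$. This event belongs to $\mathcal F(t)$.

If $\sigma$ is alive at time $t-1$, put $y_i=h(v_i(t-1))$ with $q=q^\sigma$, and let
$$X_t=\sum_{i,j}w_{ij}(t)(y_j^2-y_i^2),\qquad D_t=\sum_{i,j}w_{ij}(t)(y_j-y_i)^2.$$
Otherwise set $X_t=D_t=0$. If $\sigma$ is alive at $T_1$, then $\sum_tX_t=S(p,q^\sigma)$ and $\sum_tD_t=D(p,q^\sigma)$.

Assumption 2 gives $\mathbb E[X_t\mid\mathcal F(t-1)]=0$. Moreover, $|X_t|\le n$, and Cauchy–Schwarz gives $X_t^2\le4nD_t$. Apply the inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, to $x=X_t/(32n)$. Successive conditioning yields
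$$\mathbb E\exp\Big(\frac1{32n}\sum_{t=1}^{T_1}\big(X_t-D_t/8\big)\Big)\le1.\tag{6}$$

Next we bound $\sum_tD_t$ from below. If $\sigma$ is alive at time $kB$, apply Lemma 3 to the classes at that time and the graph $\mathcal G_k$. For each resulting edge, choose $\tau_\ell$ in window $k$ with $\mathbb E[w_{i_\ell j_\ell}(\tau_\ell)\mid\mathcal F(kB)]>\gamma$. These finitely many choices can be made $\mathcal F(kB)$-measurable. With $y$ evaluated at time $kB$, put
$$e_\ell=p(v_\ell)(y_{i_\ell}-y_{j_\ell})^2,\qquad Z_k=\frac{\sum_\ell e_\ell\,w_{i_\ell j_\ell}(\tau_\ell)}{\sum_\ell e_\ell}.$$
If $\sigma$ is not alive, put $Z_k=1$. Then (5) applies with $\nu=\gamma$.

Suppose that $\sigma$ is alive and no class splits in window $k$. Then $y$ is constant during the window. At time $\tau_\ell$, all $p(v_\ell)$ members of $v_\ell$ give the same total weight to the class of $j_\ell$, and this weight is at least $w_{i_\ell j_\ell}(\tau_\ell)$. Since the classes $v_\ell$ are distinct,
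$$\sum_{t\text{ in window }k}D_t\ge c_1n\eta^2Z_k.\tag{7}$$

Fewer than $n$ windows contain a split. Outside an event of probability $e^{n-\gamma K/4}$, being alive at $T_1$ therefore implies $D(p,q^\sigma)\ge c_1n\eta^2\gamma K/4$. If in addition $p$ does not beat $q^\sigma$, Lemma 4 gives $S(p,q^\sigma)\ge D(p,q^\sigma)/4-n/2$. In that case,
$$\sum_t(X_t-D_t/8)\ge c_1n\eta^2\gamma K/32-n/2.$$
By (6), this has probability at most $2e^{-c_1\gamma\eta^2K/1024}$. A union bound over $\sigma$ completes the proof. ∎

*Proof of Theorem 2:* We first bound the probability that forwarding is incomplete. Fix an agent $j$. At the start of window $k$ of the second phase, let $A$ be the set of agents that know $v_j(T_1)$.

If $A\ne[n]$, some edge of $\mathcal G_k$ joins $A$ and its complement, in one direction or the other. Each matrix $\mathbb E[W(\tau)\mid\mathcal F(kB)]$ in the window is doubly stochastic, so it has equal total weight in the two directions across this cut. Hence, for some $\tau$,
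$$\mathbb E\Big[\sum_{i\notin A,\ i'\in A}w_{ii'}(\tau)\ \Big|\ \mathcal F(kB)\Big]>\gamma.$$
The sum is at most $n$, so $A$ grows with conditional probability at least $\gamma/n$. Apply (5) to the indicator that $A$ grows or is already $[n]$. After a union bound over $j$, all agents know $\mathcal V_{T_1}$ except with probability $ne^{n-\gamma K/(4n)}$.

Suppose that forwarding is complete and the conclusion of Lemma 5 holds. The true census $p$ then qualifies for selection. No selected $\hat p$ is far from $p$, since two censuses cannot beat each other. If $\hat z$ is the output and $z^*$ minimizes $F$ in the unit ball, then
$$F(\hat z)-F^*\le(F-\hat F)(\hat z)-(F-\hat F)(z^*)\le\frac2n\sum_{f\in\mathcal V_0}|p(f)-\hat p(f)|\le\epsilon.$$

By (3), the total failure probability is at most
$$\big((en)^n+2n^n+ne^n\big)e^{-c'\gamma\eta^2K}\le2(en)^ne^{-c'\gamma\eta^2K}.$$
Since $K\ge T/(2B)-1$ and $\eta^2\le3$, taking $c'$ small enough gives the theorem. ∎

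*Proof of Proposition 1:* Take $\epsilon=0$, and select instead any census satisfying
$$\sum_{v\in\mathcal V_t}q(v)Q(v,u)=q(u)\qquad\text{for all }t\le T_1,\ u\in\mathcal V_{t-1}.$$
The true census $p$ satisfies these equations. If $q$ does too, every round contributes zero to both $S(p,q)$ and $S(q,p)$. By (4), $D_t=0$ in every round without a split. If $q=q^\sigma$ is far from $p$, then (7) forces $\sum_kZ_k\le n$.

In the forwarding phase, positive weight across a cut in one direction now implies positive weight in the other. Thus $A$ grows with conditional probability at least $\gamma$. By (5), the failure probability is at most $(n^n+n)e^{n-\gamma K/4}$. ∎

## 5 Linear Solvers

For the upper bound in Theorem 3, we need a contraction estimate that is polynomial in $n$. Put
$$V(x)=\|x-\bar x\mathbf 1\|^2,\qquad\Delta_t(x)=\sum_{i,j}w_{ij}(t)(x_j-x_i)^2,\qquad\Phi(t,s)=W(t)\cdots W(s+1).$$
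The next lemma follows the quadratic Lyapunov method of [5, 15].

**Lemma 6.** *Let Assumptions 2–3 hold, and put $t_*=18B^2n^2/\gamma^2$. For a bounded $\mathcal F(s)$-measurable vector $z$ and $t\ge s$,*
$$\mathbb E\|W(s+1)z-\bar z\mathbf 1\|^2\le\mathbb EV(z)-\gamma\,\mathbb E\Delta_{s+1}(z),\tag{8}$$
$$\sqrt{\mathbb EV(\Phi(t,s)z)}\le2e^{-(t-s)/t_*}\sqrt{\mathbb EV(z)}.\tag{9}$$

*Proof:* See the Appendix. ∎

*Proof of Theorem 3:* We begin with the lower bound. In the matrix $W^+$, each agent $i<n$ averages equally with $i+1$, and agent $n$ keeps its value. In $W^-$, each $i>1$ averages equally with $i-1$, and agent $1$ keeps its value.

Let $\rho=5\gamma$. At each multiple of $B$, independently use $W^\pm$ with probability $\rho(1\pm\theta)/2$. In all other cases use $I$. Denote the mean matrix at multiples of $B$ by $M_\theta$. The network with $\theta=0$ satisfies Assumptions 2–3. Other values of $\theta$ are used only to compute a derivative.

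By linearity and independence, $\mathbb E_\theta x(T)=\varphi(M_\theta)b$ for a polynomial $\varphi$ independent of $\theta$ and $b$. Take $b_i=\cos(\pi(i-\frac12)/n)$. Then
$$\bar b=0,\qquad\|b\|^2=n/2,\qquad M_0b=\lambda b,\qquad1-\lambda=\rho\sin^2\frac\pi{2n}.$$
Testing at $\theta=0$ with the inputs $\mathbf 1$ and $b$ gives $R(T)\ge(\varphi(1)-1)^2$ and $R(T)\ge\varphi(\lambda)^2/2$. If $R(T)<1/32$, it follows that $|\varphi(1)-\varphi(\lambda)|\ge1/2$.

For the input $b$, let $G(\theta)=\mathbb E_\theta\bar x(T)$. The derivative $M'=\frac\rho2(W^+-W^-)$ satisfies $\mathbf 1^TM'b=-\rho\cos\frac\pi{2n}$. Differentiating each power of $M_\theta$ and using $\mathbf 1^TM_0=\mathbf 1^T$, we find
$$|G'(0)|=\frac{|\mathbf 1^TM'b|}n\cdot\frac{|\varphi(1)-\varphi(\lambda)|}{1-\lambda}\ge\frac{\cos\frac\pi{2n}}{2n\sin^2\frac\pi{2n}}\ge\frac n8.$$

On the other hand, $G'(0)=\mathbb E_0[\bar x(T)U]$, where $U$ is the number of uses of $W^+$ minus the number of uses of $W^-$. We have $\mathbb E_0U^2\le\rho T/B$ and $\mathbb E_0\bar x(T)^2\le R(T)$. As in the Cramér–Rao inequality, Cauchy–Schwarz gives $n^2/64\le R(T)\rho T/B$. This proves the lower bound.

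For the upper bound, put $a=1/\gamma$. The dynamics are
$$x(t+1)=W(t+1)x(t)+\alpha(t)(b-x(t)).$$
Since $\alpha(t)\le\gamma<w_{ii}(t+1)$, the iterates stay in $[-1,1]^n$. The last term therefore has norm at most $2\sqrt n\,\alpha(t)$.

Let $\omega_t=\sqrt{\mathbb EV(x(t))/n}\le1$. Expanding the dynamics from time $\lfloor t/2\rfloor$ and using (9) and $a\le t_*$, we get
$$\omega_t\le2e^{-t/(2t_*)}+8t_*\alpha(\lfloor t/2\rfloor)\le Ct_*\alpha(t).$$

The variables $\zeta_t=\frac1n\mathbf 1^T(W(t+1)-I)x(t)$ are martingale differences, with $\zeta_t^2\le\Delta_{t+1}(x(t))/n$. By (8),
$$\gamma\,\mathbb E\zeta_t^2\le\omega_t^2-\omega_{t+1}^2+4\alpha(t)\omega_t+4\alpha(t)^2\le\omega_t^2-\omega_{t+1}^2+Ct_*\alpha(t)^2.$$
Multiply by $(t+a)^2$ and sum by parts. Since $\omega_0=0$ and $(t+a)\omega_t^2\le Ct_*$, we obtain
$$\sum_{t<T}(t+a)^2\,\mathbb E\zeta_t^2\le Ct_*T/\gamma.$$
Finally, averaging the dynamics gives
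$$(T+a-1)(\bar x(T)-\bar b)=-(a-1)\bar b+\sum_{t<T}(t+a)\zeta_t.$$
Hence the mean-square error is $\mathbb E(\bar x(T)-\bar b)^2+\omega_T^2\le Ct_*/(\gamma T)$. ∎

## 6 Conclusion and Future Research

For large $n$ and small $\epsilon$ and $\gamma$, we determined the optimal error exponent of deterministic anonymous optimization under the network assumptions of [1], up to an absolute constant. Replacing exact double stochasticity by its conditional-expectation version preserves convergence, but imposes a polynomial worst-case slowdown on every anonymous solver. For scalar quadratics and fixed network parameters, linear methods with common preset coefficients cannot improve the worst-case order of the averaging-based solver.

The main remaining question concerns constant failure probability. We do not know whether the prefactor $(5n)^n$ in Theorem 2 can be replaced by a polynomial in $n$. It is also open whether the optimal exponent can be attained with short messages and efficient local computation.

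## Appendix

*Proof of Lemma 1:* Fix $j$. By Dirichlet's approximation theorem, there are coprime integers $u\ge0$ and $1\le b\le\sqrt N$ with $s=|bj-uN|\le\sqrt N$. If $s\le b$, take $(a_j,d_j)=(u,b)$.

Otherwise, let $\sigma$ be the sign of $bj-uN$. In the integer solutions of $ab-ud=\sigma$, the number $d$ runs through a residue class modulo $b$. Choose a solution with $N/s<d\le N/s+b$, and take $(a_j,d_j)=(a,d)$. Then
$$\Big|\frac ad-\frac jN\Big|=\frac{sd-N}{bdN}\le\frac s{dN}\le\frac{s^2}{N^2}\le\frac1N,$$
which also implies $a\ge0$.

Thus $\sum_jd_j$ is at most $J\sqrt N$ plus the sum of $N/s$ over the indices with $s>b$. If $u=0$, then $b=1$ and $s=j$. These indices contribute at most $N(1+\log J)$.

If $u\ge1$, then $uN\le bJ+\sqrt N\le bJ+uN/2$, so $u\le2bJ/N$. For fixed $(b,u,\sigma)$, the values of $s$ lie in $(b,\sqrt N]$ and are at least $b$ apart. They contribute at most $\frac Nb(1+\log\frac{\sqrt N}b)$. Summing over $\sigma$, $u$ and $b$ gives at most
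$$4J\sum_{b\le\sqrt N}\Big(1+\log\frac{\sqrt N}b\Big)\le8J\sqrt N.\qquad∎$$

*Proof of Lemma 6:* For row $i$ of $W=W(s+1)$,
$$\sum_jw_{ij}(z_j-\bar z)^2-\big((Wz)_i-\bar z\big)^2=\sum_{j<j'}w_{ij}w_{ij'}(z_j-z_{j'})^2\ge\gamma\sum_jw_{ij}(z_j-z_i)^2.$$
Summing over $i$ and using Assumption 2 proves (8). In particular, $\mathbb EV$ does not increase under the autonomous dynamics.

Now let $z$ be $\mathcal F(kB)$-measurable, and put $z(t)=\Phi(t,kB)z$. Let $\Delta$ be the sum of $\Delta_t(z(t-1))$ over window $k$. Let $\kappa_i$ be the maximum of $|z_i(t)-z_i|$ over this window. Cauchy–Schwarz gives $\sum_i\kappa_i^2\le B\Delta$.

Choose, $\mathcal F(kB)$-measurably, a simple path in $\mathcal G_k$ from the root to an agent whose value differs from the root's by at least half the range of $z$. Since $V(z)\le n\,\mathrm{range}(z)^2/4$, its edges satisfy $\sum(z_i-z_j)^2\ge V(z)/n^2$.

For each edge $(j,i)$, choose a time $\tau$ as in Assumption 3. Then
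$$w_{ij}(\tau)(z_i-z_j)^2\le3w_{ij}(\tau)\big(z_i(\tau-1)-z_j(\tau-1)\big)^2+3\kappa_i^2+3\kappa_j^2.$$
Along the path, the right sides sum to at most $9B\Delta$. Taking expectations gives $\mathbb E\Delta\ge\gamma\,\mathbb EV(z)/(9Bn^2)$.

By (8), each complete window multiplies $\mathbb EV$ by at most $1-\gamma^2/(9Bn^2)$. The interval $(s,t]$ contains at least $(t-s)/B-2$ complete windows, and (9) follows. ∎
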